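# Interactively Learning Rankers from Duels: Optimal Regret for Arbitrary Queries and Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning of a ranking function when each user reveals only a noisy preference between two result lists. Every user may apply a different, unknown quality measure (e.g., NDCG, average precision or ERR) and a different, unknown link function, provided some ranker in the class sorts documents by relevance. For $n$ candidate documents, cutoff $k$ and $d$ features, we show that the minimax regret over a class containing all such users is $\sqrt{k^3ndT}$ up to logarithmic factors. No concavity, continuity, margin or restriction on the query distribution is needed. We also show that Dueling Bandit Gradient Descent has linear regret in general, but $O(d\sqrt{T\log T})$ regret when document features are well spread.

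## 1. Introduction

A search engine ranks by scoring documents and sorting them, and its most reliable feedback is a comparison between two result lists. Can it provably learn a good scoring function from such comparisons?

Yue and Joachims (2009) introduced the Dueling Bandits Problem to address this question. They proved $O(T^{3/4})$ regret for Dueling Bandit Gradient Descent (DBGD), assuming a single concave, Lipschitz value function of the parameters. Their own search experiment lies outside this model, and they closed by asking for a theory that handles heterogeneous users, query-dependent values and the discontinuity of sorting. Oosterhuis and de Rijke (2019) later showed that scale invariance alone makes the assumptions fail for linear rankers, and again called for an applicable theory.

We address all three issues together. We make no assumption on how utility varies with the parameters. Our assumptions concern only how a user reacts when two documents trade places, and the standard retrieval measures satisfy them under every link function of the original model. We prove the following.

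- For any finite class $\mathcal F$ containing a ranker that sorts by relevance, regret is at most $7\sqrt{k^3nT\ln|\mathcal F|}$, even against adversarial queries and users (Theorem 1).
- For linear rankers and i.i.d. queries from any distribution, regret is $\tilde O(\sqrt{k^3ndT})$ (Theorem 2). The same holds for other models, with $d$ a VC dimension.
- Under our assumptions, this rate is optimal in all four parameters up to logarithms (Theorem 3).
- Methods that never look at the query, including DBGD, have linear worst-case regret (Proposition 1). With well-spread features, DBGD attains $O(d\sqrt{T\log T})$ (Theorem 4).

The algorithm behind Theorem 2 takes time exponential in $d$. Section 4.5 explains why polynomial time should not be expected.

## 2. Related Work

Later work on continuous dueling bandits still places its assumptions on the parameter space. Examples are strong concavity and smoothness (Kumagai, 2017), time-varying convex losses (Lu et al., 2026) and Lipschitz continuity (Sharma et al., 2026). Contextual dueling bandits (Dudík et al., 2015) need no assumption on users and have regret $O(\sqrt{KT\ln|\mathcal F|})$ with $K$ actions. Here, however, an action is a list. For the $n=50$ and $k=10$ used by Yue and Joachims, $K>10^{16}$, and we replace this by $k^3n=5\cdot10^4$. Bounds that avoid $K$ typically fit a model of the utility under a known link (Bengs et al., 2022; Zhang et al., 2026). Our class $\mathcal F$ only has to represent the order of the documents.

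Other ranking algorithms with regret guarantees use feedback on individual documents. They assume a fixed item set and click model (Lattimore et al., 2018; Li et al., 2019), a logistic model of document preferences (Jia et al., 2021), or a linear utility (Raman et al., 2013).

We borrow several ideas. Eliciting preferences by swapping documents goes back to Radlinski and Joachims (2006), and LambdaRank (Burges et al., 2006) is built on the change in a measure under one swap. Our update extends Exp4 (Auer et al., 2002), using the variance bound of McMahan and Streeter (2009) and the shifted denominators of Kocák et al. (2014). The passage to infinite classes follows Beygelzimer et al. (2011).

## 3. The Ranking Duels Problem

A *query* consists of $n\ge2$ documents with their features, together with any context. A *ranker* $f$ maps each query $q$ to a ranking $f(q)$ of its documents. A *preference* is a function $\epsilon(\pi,\pi')=-\epsilon(\pi',\pi)\in[-\frac12,\frac12]$ on pairs of rankings.

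In round $t$ the environment chooses a query $q_t$ and a preference $\epsilon_t$, which may depend on earlier rounds. The learner sees $q_t$ and selects rankings $\pi_t$ and $\pi'_t$. It then observes one bit $Y_t$, with
$$P(Y_t=1)=\tfrac12+\epsilon_t(\pi'_t,\pi_t).$$
No query or user need ever return. Following Yue and Joachims, the regret against a ranker $f$ is
$$\Delta_T(f)=\sum_{t=1}^T\epsilon_t(f(q_t),\pi_t)+\epsilon_t(f(q_t),\pi'_t).$$
Unlike DBGD, the learner may inspect the query and may edit a list before showing it.

### 3.1. Modeling Assumptions

Fix a cutoff $k\le n$. Let $\pi(a)$ be the document at position $a$, and let $\mathrm{top}_c(\pi)$ be the set of the first $c$ documents. A *swap* in $\pi$ is a pair $s=(i,j)$ with $i$ below $j$. Exchanging the two documents gives the ranking $\pi^s$. We say that a ranking $\rho$

- *opposes* $s$ if it puts $j$ above $i$;
- *proposes* $s$ if it puts $i$ above $j$, with $i\in\mathrm{top}_k(\rho)$ and $j\in\mathrm{top}_k(\pi)$.

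Let $S(\pi,\rho)$ be the set of swaps in $\pi$ that $\rho$ proposes. It has at most $k^2$ elements.

A preference $\epsilon$ is **regular for** $\pi^*$ if, writing $r(\pi)=\epsilon(\pi^*,\pi)$, the following hold for every $\pi$ and every swap $s$ in $\pi$.

**(A1)** $\epsilon(\pi^s,\pi)\le0$ if $\pi^*$ opposes $s$, and $\epsilon(\pi^s,\pi)\ge0$ otherwise.

**(A2)** $0\le r(\pi)\le\sum_{s\in S(\pi,\pi^*)}\epsilon(\pi^s,\pi)$.

**(A3)** $r(\pi^s)\le r(\pi)+[\epsilon(\pi,\pi^s)]_+$.

Condition (A1) says that correcting a pair does not hurt, and (A3) is a triangle inequality. Condition (A2) says that the shortfall of a list is visible in its single corrections. It excludes users who notice only a perfect top $k$, for whom learning is a search through $\binom nk$ sets. Regular preferences need not be transitive.

To allow for misspecification, let $\zeta_t(f)$ be the sup-norm distance from $\epsilon_t$ to the closed set of preferences that are regular for $f(q_t)$. The zero preference is regular, so $\zeta_t(f)\le\frac12$.

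## 4. Algorithm & Analysis

Our algorithm, Swap Dueling, keeps a distribution $p_t$ over a finite class $\mathcal F$. One sampled ranker supplies a list, and a second may challenge it with a single swap. We write $s=\emptyset$ when there is no challenge, and set $\pi^\emptyset=\pi$.

For $h\in\mathcal F$ and the current query, define
$$\nu_h(s\mid\pi)=\frac{\mathbf 1[s\in S(\pi,h(q_t))]}{k^2},\qquad o_h(s)=\mathbf 1[h(q_t)\text{ opposes }s].$$
Give the remaining mass of $\nu_h(\cdot\mid\pi)$ to $\emptyset$, and set $o_h(\emptyset)=0$. Let $\bar\nu$ and $\bar o$ be the averages of $\nu_h$ and $o_h$ over $h\sim p_t$.

> **Algorithm 1** Swap Dueling
>
> Input: $\mathcal F$, $k$, $\eta$. Let $p_1$ be uniform. For each query $q_t$:
>
> 1. Independently draw $f,f'\sim p_t$ and uniform $a,b\in\{1,\dots,k\}$.
> 2. Set $\pi_t=f(q_t)$, $\rho=f'(q_t)$ and $s=(\rho(b),\pi_t(a))$.
> 3. If $s\notin S(\pi_t,\rho)$, set $s=\emptyset$.
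> 4. Compare $\pi_t$ with $\pi'_t=\pi_t^s$ and observe $Y_t$.
> 5. Set $p_{t+1}(h)\propto p_t(h)e^{-\eta\ell_t(h)}$, with $\ell_t$ as in (1).

The loss is
$$\ell_t(h)=(1-Y_t)\,\frac{\nu_h(s\mid\pi_t)}{\bar\nu(s\mid\pi_t)}+\Big(Y_t-\frac12\Big)\frac{o_h(s)}{\bar o(s)+\eta}.\tag{1}$$

**Analysis Approach.** The first term of (1) is the Exp4 estimate with swaps as actions. It ensures that the swaps we try win about as often as those the best ranker would propose. This alone says nothing about regret, since both may win when $\pi_t$ is poor.

The second term charges the opponents of a winning swap. It pins the average loss near $\frac12$ for every user, and by (A1) it can only help the best ranker in expectation. So the best ranker's proposals cannot keep winning, and (A2) then bounds the regret. We first check that the model covers the usual measures.

**Observation 1.** *Let $D_1\ge\dots\ge D_k\ge0$ be discounts and $g_i$ document gains. Let $v(\pi)$ be one of*

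*(a) $\sum_{a\le k}D_ag_{\pi(a)}$ (NDCG, precision, recall);*

*(b) $\sum_{a\le k}D_ag_{\pi(a)}\prod_{b<a}(1-g_{\pi(b)})$ with $g_i\in[0,1]$ (ERR, reciprocal rank);*

*(c) $\sum_{a\le k}D_ag_{\pi(a)}\sum_{b\le a}g_{\pi(b)}$ with $g_i\in\{0,1\}$ (average precision).*

*Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing, concave on $[0,\infty)$, and satisfy $\sigma(-x)=1-\sigma(x)$. Then $\epsilon(\pi,\pi')=\sigma(v(\pi)-v(\pi'))-\frac12$ is regular for every $\pi^*$ that sorts by decreasing gain.*

Query-dependent normalizers are absorbed into the discounts.

*Proof.* Put $D_{k+1}=0$ and $g(A)=\sum_{i\in A}g_i$. Summation by parts gives
$$v(\pi)=\sum_{c\le k}(D_c-D_{c+1})\,\Phi(\mathrm{top}_c(\pi)),$$
where $\Phi(A)$ is $g(A)$, $1-\prod_{i\in A}(1-g_i)$ or $\binom{g(A)+1}{2}$, respectively. A swap $(i,j)$ that $\pi^*$ does not oppose has $g_i\ge g_j$. It leaves each top set unchanged or replaces $j$ by $i$, so no term decreases. This and skew-symmetry give (A1).

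Fix $c\le k$. Let $A=\mathrm{top}_c(\pi)$, $A^*=\mathrm{top}_c(\pi^*)$, $I=A^*\setminus A$ and $J=A\setminus A^*$. Then $I\times J\subseteq S(\pi,\pi^*)$, and we claim that
$$0\le\Phi(A^*)-\Phi(A)\le\sum_{(i,j)\in I\times J}\big[\Phi(A-j+i)-\Phi(A)\big].$$
In (a) and (b), $\Phi$ is a concave increasing function of a sum of weights. The weights are $g_i$ in (a) and $-\ln(1-g_i)$ in (b), where $g_i=1$ follows by continuity. Match $I$ with $J$. Each matched pair adds nonnegative weight, and the increments of a concave function are subadditive, so the matched terms already suffice.

In (c), let $x=g(A)$ and $m=g(A^*)-x$. At least $m^2$ pairs have $g_i=1$ and $g_j=0$, and each contributes $x+1$. The difference $\Phi(A^*)-\Phi(A)$ equals $m(2x+m+1)/2\le m^2(x+1)$.

Summing the claim over $c$ with weights $D_c-D_{c+1}$ gives
$$0\le v(\pi^*)-v(\pi)\le\sum_{s\in S(\pi,\pi^*)}\big[v(\pi^s)-v(\pi)\big].\tag{2}$$
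Finally, $\sigma-\frac12$ is nondecreasing and is subadditive on $[0,\infty)$. This turns (2) into (A2) and also gives (A3). □

### 4.1. Estimating Losses

In Sections 4.1 and 4.2, expectations are conditional on the past, $q_t$ and $\epsilon_t$. Given $\pi_t$, the swap $s$ has law $\bar\nu(\cdot\mid\pi_t)$. The denominator $\bar o(s)$ can be tiny, but swaps with few opponents are rarely played.

**Lemma 1.** $\mathbf E\big[\mathbf 1[s\ne\emptyset]/\bar o(s)\big]\le n/k$.

*Proof.* The event $s=(i,j)$ requires that $f(q_t)$ opposes $(i,j)$, that $i\in\mathrm{top}_k(\rho)$, and that $(a,b)$ takes one value determined by $f$ and $f'$. By independence,
$$P(s=(i,j))\le\bar o(i,j)\,P(i\in\mathrm{top}_k(\rho))/k^2.$$
Divide by $\bar o(i,j)$ and sum over $i$ and $j$, using $\sum_iP(i\in\mathrm{top}_k(\rho))=k$. □

Next we show that regret against a ranker pushes its loss below $\frac12$.

**Lemma 2.** *Let $\eta\le1$, $h\in\mathcal F$ and $r(\pi)=\epsilon_t(h(q_t),\pi)$. Then*
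$$\mathbf E[r(\pi_t)+r(\pi'_t)]\le2k^2\big(\tfrac12-\mathbf E\,\ell_t(h)\big)+6nk\,\zeta_t(h).$$

*Proof.* Since $p_t(h)>0$, the distribution $\bar\nu$ is positive wherever $\nu_h$ is. Taking expectations in (1) therefore gives $\frac12-\mathbf E\,\ell_t(h)=G+H$, where
$$G=\frac1{k^2}\,\mathbf E\sum_{s'\in S(\pi_t,h(q_t))}\epsilon_t(\pi_t^{s'},\pi_t),\qquad H=\mathbf E\,\frac{o_h(s)\,\epsilon_t(\pi_t,\pi'_t)}{\bar o(s)+\eta}.$$

Suppose first that $\epsilon_t$ is regular for $h(q_t)$. By (A1), the numerator in $H$ equals $[\epsilon_t(\pi_t,\pi'_t)]_+$. The denominator is at most $2$. Using (A3) and then (A2),
$$\begin{aligned}\mathbf E[r(\pi_t)+r(\pi'_t)]&\le2\,\mathbf E\,r(\pi_t)+\mathbf E\big[[\epsilon_t(\pi_t,\pi'_t)]_+\big]\\&\le2k^2G+2H\;\le\;2k^2(G+H).\end{aligned}\tag{3}$$

In general, apply (3) to the nearest regular preference, keeping the law of $(\pi_t,s)$ fixed, and write $\zeta=\zeta_t(h)$. Passing back to $\epsilon_t$ changes the left side by at most $2\zeta$ and $G$ by at most $\zeta$. By Lemma 1 it changes $H$ by at most $\zeta n/k$. The total error is at most $(2+2k^2+2nk)\zeta\le6nk\zeta$. □

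### 4.2. Average Loss & Variance

Write $\langle p_t,\ell_t\rangle=\sum_hp_t(h)\ell_t(h)$. The next lemma holds for every preference.

**Lemma 3.** $\ \mathbf E\langle p_t,\ell_t\rangle\ge\frac12-\frac{\eta n}{2k}\ $ *and* $\ \mathbf E\langle p_t,\ell_t^2\rangle\le1+\frac{5n}{4k}$.

*Proof.* If $s=\emptyset$, then $\langle p_t,\ell_t\rangle=1-Y_t$, which has mean $\frac12$. Otherwise
$$\langle p_t,\ell_t\rangle=\frac12-\Big(Y_t-\frac12\Big)\frac{\eta}{\bar o(s)+\eta}\ge\frac12-\frac{\eta}{2\bar o(s)},$$
and Lemma 1 gives the first claim.

No ranker both proposes and opposes a swap, so the square of (1) has no cross term. Given $\pi_t$, at most $nk$ swaps can be proposed. The first term thus contributes at most
$$\sum_{s}\frac{\sum_hp_t(h)\nu_h(s\mid\pi_t)^2}{\bar\nu(s\mid\pi_t)}\le\sum_s\max_h\nu_h(s\mid\pi_t)\le1+\frac{nk}{k^2}.$$
The second contributes at most $\mathbf E[\mathbf 1[s\ne\emptyset]/(4\bar o(s))]\le n/(4k)$. □

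### 4.3. Regret Bounds for Swap Dueling

**Theorem 1.** *Set $\eta=\sqrt{k\ln|\mathcal F|/(3nT)}$. For every environment and every $f^*\in\mathcal F$,*
$$\mathbf E[\Delta_T(f^*)]\le7\sqrt{k^3nT\ln|\mathcal F|}+6nk\,\mathbf E\sum_{t=1}^T\zeta_t(f^*).$$

The last term vanishes when every user is as in Observation 1 and $f^*$ sorts by that user's gains. The measure, discounts, gains and link may all change from round to round.

*Proof.* The case $|\mathcal F|=1$ is trivial. If $\eta>1$, then $T<\ln|\mathcal F|$ and the bound follows from $\Delta_T\le T$.

Otherwise, note that $\eta\ell_t(h)\ge-\frac12$, and that $e^{-x}\le1-x+x^2$ for $x\ge-1$. The total weight $Z_t=\sum_h\exp(-\eta\sum_{u<t}\ell_u(h))$ therefore satisfies
$$\ln(Z_{t+1}/Z_t)\le-\eta\langle p_t,\ell_t\rangle+\eta^2\langle p_t,\ell_t^2\rangle.$$
Sum over $t$ and keep only the term of $f^*$ in $Z_{T+1}$ to get
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(f^*)\big)\le\frac{\ln|\mathcal F|}\eta+\eta\sum_t\langle p_t,\ell_t^2\rangle.$$
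By Lemma 3 and $k\le n$,
$$\sum_t\big(\tfrac12-\mathbf E\,\ell_t(f^*)\big)\le\frac{\ln|\mathcal F|}\eta+\frac{3\eta nT}k=2\sqrt{\frac{3nT\ln|\mathcal F|}{k}}.$$
Lemma 2 and $4\sqrt3<7$ finish the proof. □

Now let $\mathcal F$ consist of rankers that sort by a scoring function $\psi$, breaking ties by document index. Let $d\ge1$ bound the VC dimension of the comparisons $(x,x')\mapsto\mathbf 1[\psi(x)\ge\psi(x')]$, with the usual measurability conventions. Linear scores on $\mathbb R^d$ satisfy this bound. Neural networks and tree ensembles of fixed size are covered with their own $d$.

**Theorem 2.** *Suppose each query is drawn independently of the past from an arbitrary unknown distribution. Suppose that for some fixed $f^*\in\mathcal F$, every $\epsilon_t$ is regular for $f^*(q_t)$. Then there is an algorithm with*
$$\mathbf E[\Delta_T(f^*)]=O\Big(\sqrt{k^3ndT\ln(nT)}\Big).$$

*Proof.* Let $\Lambda=d\ln(nT)$ and $m=\lceil\sqrt{nkT\Lambda}\rceil$. We may assume $m<T$, since $\Delta_T\le T$. Play arbitrarily for $m$ rounds. By Sauer's lemma, $\mathcal F$ ranks any $m$ queries in at most $(mn^2)^d$ ways. Keep one ranker for each way of ranking the observed queries, and run Algorithm 1 on this finite class.

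Let $\tilde f$ be the representative of $f^*$, and let $\beta=P_q(\tilde f(q)\ne f^*(q))$. These two rankers agree on the sample. The double-sampling bound for consistent hypotheses (Blumer et al., 1989) gives
$$P(\beta>u)\le2(2mn^2)^d\,2^{-um/2}\qquad\text{for }u\ge8/m,$$
so $\mathbf E\beta=O(\Lambda/m)$.

In later rounds where the two rankers agree, $\zeta_t(\tilde f)=0$. In the others, $\zeta_t(\tilde f)\le\frac12$ and the two regrets differ by at most $2$. By Theorem 1,
$$\mathbf E[\Delta_T(f^*)]\le m+7\sqrt{k^3nTd\ln(mn^2)}+(3nk+2)\,T\,\mathbf E\beta.$$
Each term is $O(\sqrt{k^3nT\Lambda})$. □

Users may also disagree about which documents are relevant. The algorithm then learns to sort by probability of relevance.

**Corollary 1.** *In each round, let the user's gains $g\in\{0,1\}^n$ be random, with an arbitrary joint law and means $\theta_i$. Let the user compare lists as in Observation 1(a). Assume the discounts and link do not depend on $g$, and that $D_1\le1$ and $\sigma(1)\ge\frac12+\alpha$ for some $\alpha>0$. Put $\bar v_t(\pi)=\sum_aD_a\theta_{\pi(a)}$. If $\mathcal F$ is finite and $f^*\in\mathcal F$ always sorts by $\theta$, then*
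$$\mathbf E\sum_t\big[2\bar v_t(f^*(q_t))-\bar v_t(\pi_t)-\bar v_t(\pi'_t)\big]\le\frac7\alpha\sqrt{k^3nT\ln|\mathcal F|}.$$

*Proof.* Let $s=(i,j)$ exchange positions $a<b$, with $D_c=0$ for $c>k$. We have $P(g_i>g_j)-P(g_i<g_j)=\theta_i-\theta_j$. The preference averaged over $g$ therefore satisfies
$$\epsilon_t(\pi^s,\pi)=(\theta_i-\theta_j)\big(\sigma(D_a-D_b)-\tfrac12\big).$$
By concavity, this has the sign of $\bar v_t(\pi^s)-\bar v_t(\pi)$ and at least $\alpha$ times its magnitude. Together with (2), this gives (A1)–(A3) with $r(\pi)=\alpha(\bar v_t(f^*(q_t))-\bar v_t(\pi))$. Inequality (3) uses nothing else about $r$, so the proof of Theorem 1 applies. When $\eta>1$, use the trivial bound $2kT$. □

### 4.4. A Matching Lower Bound

As in lower bounds for contextual bandits (Agarwal et al., 2012), we spread the rounds over unrelated queries. The factor $k^3$ comes from a user for whom (A2) holds with equality.

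**Theorem 3.** *Let $n\ge22k$ and $d\ge2+8\log_2k$. For every algorithm and every $T$, there is an instance of Theorem 2 with linear rankers on $\mathbb R^d$ on which*
$$\mathbf E[\Delta_T(f^*)]\ge c\min\Big\{T,\sqrt{k^3ndT/\ln(2k)}\Big\},$$
*where $c>0$ is absolute. For $k<16$, the users in this instance judge by precision at 1.*

*Proof.* **Queries.** If $k\ge16$, set $\kappa=\lceil4\log_2k\rceil\le k$, $b=\lfloor k/\kappa\rfloor$ and $k'=\kappa b\in[k/2,k]$. If $k<16$, set $\kappa=b=k'=1$. Let $N=\lfloor n/k'\rfloor\ge\max\{22,n/(2k)\}$.

There are $M=\lfloor d/(2\kappa)\rfloor\ge1$ equally likely queries. Each has $\kappa$ groups of documents, and each group has $N$ bundles of $b$ documents. Every group of every query gets its own coordinate plane, in which its bundles sit at $N$ distinct points of the unit circle. Leftover documents have zero features.

Select one bundle per group, uniformly and independently. Let $w^*$ equal the selected point in each plane. On each query, the top $k'$ documents under $w^*$ are then the union $A^*$ of its selected bundles.

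**Users.** Let $m(\pi)=|A^*\setminus\mathrm{top}_{k'}(\pi)|$ and
$$r(\pi)=\lambda\,\frac{m(\pi)}{m(\pi)+1},\qquad 0<\lambda\le\tfrac14.$$
Put $\epsilon(\pi,\pi')=r(\pi')-r(\pi)$ if the two top-$k'$ sets differ by at most one exchange, or if one of them is $A^*$. Otherwise put $\epsilon(\pi,\pi')=0$.

Every swap falls under the first case, which gives (A1) and (A3). If $m(\pi)=m\ge1$, then $m^2$ proposed swaps each gain $\lambda/(m(m+1))$. These gains add up to $r(\pi)$, which gives (A2).

**Information per duel.** We claim that for any fixed pair of rankings,
$$\mathbf E_{A^*}\big[\epsilon(\pi,\pi')^2\big]\le C\lambda^2/(k^3n),\tag{4}$$
with $C$ absolute. If the top sets are equal, then $\epsilon=0$.

Suppose the top sets are $A+i$ and $A+j$. Then $\epsilon=0$ unless $i$ or $j$ is in $A^*$, and each of these events has probability at most $1/N$. This proves (4) for $k<16$.

For $k\ge16$, note that $|\epsilon|\le\lambda/|A^*\setminus A|^2$, and condition on $i\in A^*$ (the case of $j$ is the same). The groups not containing $i$ contribute independent terms in $[0,1]$ to $|A^*\cap A|/b$, with total mean at most $\kappa/N$. By the Chernoff bound, their sum reaches $\kappa/2$ with probability at most
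$$(2e/N)^{\kappa/2}\le2^{-\kappa}\le k^{-4}.$$
Otherwise $|A^*\setminus A|\ge b(\kappa/2-1)\ge k/8$. Hence $\mathbf E\epsilon^2\le2(8^4+1)\lambda^2/(Nk^4)$.

Finally, the top sets can differ by more than one exchange only if $k\ge16$. Then $\epsilon\ne0$ requires one of them to equal $A^*$, which has probability at most $2N^{-\kappa}\le2/(Nk^4)$. This proves (4).

**Regret.** Fix a query $q$ and the selections for all other queries. Let $P_{A^*}$ be the law of the interaction. Let $P_0$ be its law when duels on $q$ are fair coins, which does not depend on $A^*$. For $|\epsilon|\le\frac14$ we have $\mathrm{KL}(\frac12\,\|\,\frac12+\epsilon)\le4\epsilon^2$. The chain rule and (4) give
$$\mathbf E_{A^*}\mathrm{KL}(P_0\|P_{A^*})\le\frac{4C\lambda^2T}{Mk^3n}.$$
Choose $\lambda=\min\{\frac14,\sqrt{Mk^3n/(32CT)}\}$. By Pinsker's inequality, the average total variation distance is at most $\frac14$.

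The query $q_t$ is independent of earlier rounds. Given $q_t=q$, the probability that $\mathrm{top}_{k'}(\pi_t)=A^*$ is therefore at most $\frac1N+\frac14\le\frac12$. Otherwise $r(\pi_t)\ge\lambda/2$. The regret averaged over $w^*$ is thus at least $\lambda T/4$, and $M\ge d/(4\kappa)$ completes the proof. □

### 4.5. Practical Considerations

Algorithm 1 needs no knowledge of the users beyond an upper bound $k$ on their cutoff. Its running time is linear in $|\mathcal F|$, which is $(nT)^{O(d)}$ in Theorem 2.

A computational obstacle already appears at $n=2$. Let $(x,y)$ be an example for a halfspace whose label is flipped with probability $\eta(x)\le\frac13$ (Massart noise). Form a query with documents $x$ and $0$, and let $y$ decide a duel between its two rankings. This preference is regular, and the excess classification error of $\pi_t$ is $2r(\pi_t)$. A polynomial-time algorithm with regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ would thus learn such halfspaces to nearly optimal error. Diakonikolas et al. (2022) rule this out, assuming subexponential hardness of Learning with Errors. Efficient methods therefore need further assumptions.

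## 5. DBGD on Ranking Problems

DBGD is a *black-box* method: it chooses two weight vectors using only past duel outcomes.

### 5.1. Arbitrary Queries

**Proposition 1.** *For every $T$ and every black-box method that plays unit weight vectors, there is an instance of Theorem 2 with $n=d=2$ and $k=1$ on which the expected regret is at least $T/4$.*

*Proof.* Draw $w^*$ uniformly from the unit circle, and let $w^\perp$ be a unit vector orthogonal to it. There are two equally likely queries. Each has an irrelevant document at $0$ and a relevant one at $\gamma w^*\pm w^\perp$, where $\gamma=1/(4T)$. Users always prefer the relevant document first.

Call $w$ ordinary if $|w\cdot w^\perp|>\gamma|w\cdot w^*|$. An ordinary vector ranks exactly one of the two queries correctly. It therefore has expected regret $\frac14$, and a duel between two ordinary vectors is a fair coin.

A fixed unit vector fails to be ordinary with probability at most $\gamma$. Couple the run with one in which all outcomes are fair coins. With probability at least $1-2T\gamma=\frac12$, all $2T$ vectors played are ordinary. Each round thus has expected regret at least $\frac14$. □

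### 5.2. Well-Spread Documents

Let features lie in $\mathbb R^{d+1}$ with $d\ge2$. We remove scale invariance by letting $w\in\mathbb R^d$ score documents along $e(w)=(1,w)/\|(1,w)\|$. Let $\|w^*\|\le R$ and $e^*=e(w^*)$.

Each round draws a user type independently from a fixed distribution, and then $n$ documents that are independent given the type. We assume the following for every type, with a common constant $B$.

**(D1)** The projection $\xi$ of each feature vector onto any three-dimensional subspace has density at most $Be^{-\|\xi\|/B}$. Its projection onto any plane has density at least $1/B$ on the disc of radius $3$.

**(D2)** Document $i$, with features $x_i$, has gain $g_i=g(e^*\cdot x_i)$. Here $g:\mathbb R\to[0,1]$ is nondecreasing, may depend on the type, and has $g(1)-g(-1)\ge1/B$. Suppose $g_i\ge g_j$ and $i$ passes $j$ by an adjacent exchange in $\pi$. Then, for every $\pi'$, the value $\epsilon(\pi,\pi')$ rises by an amount in $[0,B(g_i-g_j)]$. It rises by at least $(g_i-g_j)/B$ if the exchange is in the top two positions.

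Conditions like (D1) are used for noisy halfspaces by Diakonikolas et al. (2020). They hold for Gaussians with bounded means and covariance eigenvalues in a fixed positive interval. Condition (D2) holds for the logistic link applied to $10\times$NDCG@10, when the five grades come from thresholding $e^*\cdot x$ and some threshold lies in $(-1,1)$.

Let $\epsilon(x,y)$ now denote the preference between weight vectors $x$ and $y$, averaged over types and documents. The positive constants $c,c',C,C'$ below depend only on $n$, $B$ and $R$.

**Lemma 4.** *For $x,x',y$ of norm at most $R+1$,*
$$|\epsilon(x,y)-\epsilon(x',y)|\le C\|x-x'\|\big(\|x-w^*\|+\|x-x'\|\big).\tag{5}$$
*Wherever the gradient exists,*
$$\nabla_x\epsilon(x,y)\cdot(w^*-x)\ge c\|x-w^*\|^2.\tag{6}$$

*Proof.* The rankings of $x$ and $x'$ are joined by adjacent exchanges, one for each pair on which they disagree. So the left side of (5) is at most
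$$B\sum_{i<j}\mathbf E\big[|g_i-g_j|\,\mathbf 1[x\text{ and }x'\text{ disagree on }i,j]\big].$$
Project onto a three-dimensional subspace containing $e(x)$, $e(x')$ and $e^*$, and put $z=\xi_i-\xi_j$. Since $e$ is $1$-Lipschitz, disagreement implies
$$|e(x)\cdot z|\le\|x-x'\|\,\|z\|,\qquad|e^*\cdot z|\le\big(\|x-w^*\|+\|x-x'\|\big)\|z\|.$$
The density of $(\xi_j,z)$ is at most $B^2e^{-(\|\xi_j\|+\|z\|)/(2B)}$. Also $\int|g(a+u)-g(a)|\,da\le|u|$. Integrating $|g_i-g_j|$ against this density over $\xi_j$ thus leaves at most $C'|e^*\cdot z|e^{-\|z\|/(2B)}$. The first condition on $z$ confines its direction to at most a fraction $\|x-x'\|$ of the sphere. Integrating over $z$ gives (5).

For (6), let $x\ne w^*$. Choose planar coordinates with $e^*=(1,0)$ and $e(x)=(\cos\theta,\sin\theta)$, where $0<\theta<\pi$. Moving to $x+\lambda(w^*-x)$ lowers the angle to some $\theta_\lambda$. The map $e$ is bi-Lipschitz on the ball, and its image lies in a cap smaller than a hemisphere. Hence
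$$\theta-\theta_\lambda\ge c'\lambda\|x-w^*\|,\qquad\sin\theta\ge c'\|x-w^*\|.$$
Almost surely, as the angle falls to $0$, each pair of documents ties at most once and different pairs tie at different angles. The ranking therefore changes by adjacent exchanges, each of which puts a pair in the order of $w^*$. By (D2), none of them lowers $\epsilon$.

We count only the exchange in which document 1 passes document 2 at the top. Fix $|\tau|\le1$ and consider planar projections of the form
$$\xi_1=(\tau,b)+t_1(\sin\vartheta,-\cos\vartheta),\qquad\xi_2=(\tau,b)-t_2(\sin\vartheta,-\cos\vartheta),$$
with $|b|\le1$, $0<t_1,t_2<1$ and $\theta_\lambda<\vartheta<\theta$. This parametrization is injective, with Jacobian $(t_1+t_2)\sin\vartheta$.

Both points lie in the disc of radius $3$, and their scores under $w^*$ straddle $\tau$. They tie at angle $\vartheta$, with a common score of at least $-\sqrt2$. By (D1), each other document scores lower at that angle with probability at least $1/B$. So an exchange at the top that straddles $\tau$ has probability at least $2B^{-n}\int_{\theta_\lambda}^\theta\sin\vartheta\,d\vartheta$.

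Integrating against $dg(\tau)$ over $[-1,1]$ and applying (D2) gives
$$\epsilon(x+\lambda(w^*-x),y)-\epsilon(x,y)\ge2B^{-n-2}\int_{\theta_\lambda}^\theta\sin\vartheta\,d\vartheta.$$
Divide by $\lambda$ and let $\lambda\to0$. □

We run DBGD with an unprojected challenger and the decreasing steps used for strongly convex losses (Hazan et al., 2007). Starting from $w_1=0$, it compares $w_t$ with $w_t+\delta u_t$, where $u_t$ is a uniform unit vector. If the challenger wins, $w_{t+1}$ is the projection of $w_t+\gamma_tu_t$ onto the ball of radius $R$. Otherwise $w_{t+1}=w_t$.

**Theorem 4.** *Assume (D1) and (D2). Set $\delta=\min\{1,(d^2\ln(eT)/T)^{1/4}\}$ and $\gamma_t=2d/(c\delta t)$, with $c$ as in (6). Then DBGD has*
$$\mathbf E[\Delta_T(w^*)]=O\big(d\sqrt{T\ln(eT)}\big),$$
*with a constant depending only on $n$, $B$ and $R$.*

*Proof.* If $\delta=1$, the bound follows from $\Delta_T\le T$. Otherwise, let $x$ be uniform in the ball of radius $\delta$ about $w_t$. By (5), $\epsilon(\cdot,w_t)$ is Lipschitz. As in Flaxman et al. (2005), the divergence theorem gives
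$$\mathbf E[Y_tu_t\mid w_t]=\frac\delta d\,\mathbf E_x\nabla_x\epsilon(x,w_t).$$
By (5), the gradient has norm at most $C\|x-w^*\|$. Combining this with (6),
$$\nabla_x\epsilon(x,w_t)\cdot(w^*-w_t)\ge c\|x-w^*\|^2-C\delta\|x-w^*\|\ge\frac c2\|x-w^*\|^2-\frac{C^2\delta^2}{2c}.$$
Let $a_t=\mathbf E\|w_t-w^*\|^2$. We have $\mathbf E_x\|x-w^*\|^2\ge\|w_t-w^*\|^2$, and projection does not increase the distance to $w^*$. Hence
$$a_{t+1}\le\Big(1-\frac2t\Big)a_t+\frac{2C^2\delta^2}{c^2t}+\frac{4d^2}{c^2\delta^2t^2}.$$
Multiplying by $t$ and telescoping gives $\sum_ta_t=O(\delta^2T+d^2\ln(eT)/\delta^2)$. Finally, (5) gives $\epsilon(w^*,y)\le C\|y-w^*\|^2$. The expected regret is therefore at most $C\sum_t(3a_t+2\delta^2)$, and the choice of $\delta$ completes the proof. □

The constant in this theorem is exponential in $n$, whereas Theorems 1 and 2 are polynomial in every parameter.

## 6. Conclusion

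One comparison per user suffices to learn a ranking function with $\sqrt T$ regret, even when users are heterogeneous, values depend on the query and rankings are discontinuous. For regular users and linear rankers, the minimax regret is $\tilde\Theta(\sqrt{k^3ndT})$. Attaining this rate on all query distributions requires looking at the query, while DBGD attains $\sqrt T$ regret when documents are well spread.

Three questions remain open. For the particular measures of Observation 1, our bounds match in $n$, $d$ and $T$, but we do not know the right power of $k$. When no ranker in the class sorts by relevance, we have only the misspecification term of Theorem 1. Finally, we do not know whether an off-line learning-to-rank oracle suffices to achieve Theorem 2 efficiently.
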